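# Near-minimax non-Gaussian MEG density estimation and null-beamforming with arbitrarily many independent sources

Claude

*Autonomous unpublished manuscript*

**Keywords:** Magnetoencephalography; Non-Gaussian; Null-beamformer; Sample complexity; Overcomplete independent component analysis

## Abstract

Non-Gaussian beamformers for magnetoencephalography (MEG) replace the data covariance matrix by the whole probability density function (pdf) of the measurements. This raises the question of how much data is needed when there are many sensors and still more sources. We consider $N$ sensors recording any number of independent sources, with unknown lead-fields and distributions, in Gaussian noise at bounded mean signal-to-noise ratio. Suppose that the standardised sources have bounded moments of order $r>2$. For large $N$ and $N\le T\le N^4$ independent snapshots, we prove that the minimax Kullback–Leibler risk per sensor is

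$$(N/T)^{\min(1-2/r,\;2/3)},$$

up to factors logarithmic in $T/N$. A number of snapshots proportional to the number of sensors therefore gives any fixed accuracy per sensor, whatever the number of sources. The same rate is attained, and cannot be improved, for the average error in the source posterior of a non-Gaussian beamformer that spends up to a fixed fraction of its degrees of freedom on random nulls. For bounded sources this also holds for the reconstructed time-series. The main tool is a theorem that replaces all weak sources by a small random subset of them. The estimator is not computationally efficient.

## Introduction

The linearly constrained minimum variance (LCMV) beamformer is a standard method of MEG source reconstruction (Van Veen et al., 1997). One reason for its success is that it needs little data. With $N$ sensors and Gaussian interference, about $2N$ training snapshots bring it within 3 dB of the ideal filter, however many interferers are present (Reed et al., 1974). Finite-sample limits of linear beamforming have been studied further by Cheng et al. (2026).

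Nonlinear filters can do better when the interference is not Gaussian (Chevalier et al., 2018). Mohseni et al. (2014) proposed a general construction, in which the posterior of a source is read off the measurement pdf along its lead-field and nulls are imposed by marginalisation. They estimated the pdf with kernels and derived the rate $T^{-4/(N+4)}$ for the resulting source pdf. This rate is uninformative unless $T$ is exponential in $N$. They identified the shortage of observations as a criticism of their approach, and answered it with informal arguments.

Independence of the sources is known to help when there are at most as many sources as sensors. Samarov and Tsybakov (2004) obtained one-dimensional rates for the pdf in square independent component analysis (ICA). Amato et al. (2010) obtained a nearly parametric rate in Gaussian noise, for orthonormal lead-fields and fixed $N$. Auddy and Yuan (2023) showed that a square mixing matrix can be estimated from order $N$ samples.

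In MEG the sources greatly outnumber the sensors. Guarantees for recovering such overcomplete mixtures deteriorate with the number of sources (Anandkumar et al., 2014), and different mixtures can be almost indistinguishable (Anderson et al., 2014). Bounds that do not depend on the number of summands are known for sums of lattice variables (Daskalakis et al., 2016; De et al., 2018). These rely on strong restrictions on the supports of the summands.

In this paper we determine, up to logarithms, the minimax risk for the measurement pdf with no restriction on the number of sources or the directions of their lead-fields. We assume independent snapshots, independent sources with a bounded standardised moment of order $r>2$, Gaussian noise, and a bounded mean signal-to-noise ratio (SNR). For large $N$ and $N\le T\le N^4$, the risk per sensor is $(N/T)^{1/2}$ under a kurtosis bound. It improves to $(N/T)^{2/3}$ with six moments, and improves no further even for bounded sources. We then transfer these bounds to the beamformer.

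The Methods section gives the model, the reduction to few sources and the estimator. The Results section states the rates, and the Summary and discussion section describes their limits. All proofs of theorems are in the Appendix.

## Methods

### Problem formulation

Let the snapshots $y_1,\dots,y_T\in\mathbb R^N$ be independent copies of

$$y=\sum_{i=1}^q f_i s_i+n, \tag{1}$$

with pdf $g$ and covariance $R_y$. Fix $r\in(2,\infty]$, $K\ge2$ and $\rho\ge2$. Let $\mathcal G_N$ be the class of all such pdfs satisfying the following assumptions.

1. The sources are independent and zero-mean, with $\|s_i\|_{L^r}\le K\|s_i\|_{L^2}$.
2. The noise is zero-mean Gaussian and independent of the sources, with covariance $R_n\succeq I$.
3. The mean sensor power is bounded: $\operatorname{tr}R_y\le\rho N$.

The number $q$ is finite but arbitrary. It is unknown, as are the lead-fields $f_i$, the source distributions and $R_n$. The sources may be discrete. Correlated sources are covered when they are linear combinations of independent drivers satisfying the first assumption, since the combination can be absorbed into the $f_i$.

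With $D$ denoting Kullback–Leibler divergence, the minimax risk per sensor is

$$\mathcal R(N,T)=\frac1N\,\inf_{\hat g}\,\sup_{g\in\mathcal G_N}E\,D(g\,\|\,\hat g).$$

Throughout we write

$$\bar r=\min(r,6),\qquad \alpha=1-\frac2{\bar r},\qquad \beta=\frac1\alpha-1=\frac2{\bar r-2},\qquad L=\log\frac{eT}{N}.$$

The positive constants $c,C,C_1,\varepsilon_0,N_0$ depend only on $r,K,\rho$, and $c,C$ may change from line to line. The quadratic Wasserstein distance is $W_2$. The symbols $z,z'$ denote independent standard Gaussian vectors.

### The non-Gaussian beamformer as a conditional pdf

Let $f$ be the lead-field of interest. Let $V$ be the span of the lead-fields to be nulled, with $f\notin V$. The posterior of Mohseni et al. (2014, Eqs. 11 and 15) is

$$p_g(s\mid y)\propto\int_V g(y-fs-v)\,dv. \tag{2}$$

When $V=\{0\}$ there is no integration.

Choose $w\perp V$ with $w^Tf=1$, put $\xi=w^Ty$, and let $\Pi$ be the orthogonal projection onto $(V+\mathbb Rf)^\perp$. The pair $(\xi,\Pi y)$ gives linear coordinates for $y$ modulo $V$. Hence Eq. (2) is the conditional pdf of $\xi$ given $\Pi y$, evaluated at $\xi-s$. Its mean is

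$$\phi^*(y)=\xi-E[\xi\mid\Pi y].$$

Call a filter *distortionless* if $\phi(y+af+v)=\phi(y)+a$ for all $a\in\mathbb R$ and $v\in V$. These are exactly the filters $\xi-m(\Pi y)$, with $m$ any measurable function. By orthogonality, the excess output power of such a filter is

$$\mathcal E(f,V):=E\phi(y)^2-E\phi^*(y)^2=E\big(\phi(y)-\phi^*(y)\big)^2. \tag{3}$$

Thus $\phi^*$ is the best distortionless filter. This is the classical argument of Pitman (1939).

Suppose that $y=fs+v+\eta$, where $v\in V$ and $s$ is zero-mean and independent of $\eta$. Then $E\phi(y)^2=Es^2+E(\phi(y)-s)^2$, so $\mathcal E$ is also the excess mean squared error of the time-series. We measure it against the output power of the ideal linear beamformer,

$$\mathcal P(f,V)=\min\{w^TR_yw:\ w^Tf=1,\ w\perp V\}.$$

An estimated posterior is called distortionless if $\hat p(s+a\mid y+af+v)=\hat p(s\mid y)$. Its loss is

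$$\Delta(f,V)=E_y\,D\big(p_g(\cdot\mid y)\,\|\,\hat p(\cdot\mid y)\big).$$

In both $\mathcal E$ and $\Delta$, the expectation is over a fresh snapshot with the training data held fixed.

### Reduction to a small number of sources

The estimator rests on the following structural result.

**Theorem 1.** *Let $g\in\mathcal G_N$ and $0<\varepsilon\le\varepsilon_0$. There is a model of the form (1), with Gaussian noise and at most $CN\varepsilon^{-\beta}$ independent sources, whose pdf $g'$ satisfies $D(g\|g')\le CN\varepsilon$. Its lead-fields are among the original ones.*

For $r\ge6$, only $CN/\sqrt\varepsilon$ sources are needed. To achieve this, we keep a random subset of the weak sources and amplify them so that the third moments are correct on average. We then show that the resulting errors add in squares. This remains true when $N\varepsilon$ is large, so the two pdfs need not be close in total variation.

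### A mixture based estimation of the measurement pdf

Given $\varepsilon$, put $Q=\lceil CN\varepsilon^{-\beta}\rceil$. Let $\mathcal H$ be the finite list of pdfs of the vectors $As+Bz+z'/2$, where:

- $A\in\mathbb R^{N\times Q}$ and $B\in\mathbb R^{N\times N}$ range over smallest $\sqrt{N\varepsilon}$-nets of the Frobenius balls of radius $C\sqrt N$.
- The entries of $s$ are independent. Their laws range over a smallest $\sqrt\varepsilon$-net, in $W_2$, of the set $\mathcal S$ of zero-mean, unit-variance laws with $L^{\bar r}$ norm at most $\max(K,5)$. This net is taken inside $\mathcal S$.

The list is aggregated by the progressive mixture rule (Yang and Barron, 1999).

**Algorithm 1.** Estimation of the pdf and the beamformer

```
% measurement pdf
set ε = min(ε0, (N/T)^α) and build the list H
for t = 0 to T do
    give each h in H a weight proportional to h(y_1)···h(y_t)
    set g_t = weighted mean of the pdfs in H
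end for
set ĝ = (g_0 + ... + g_T)/(T+1)

% posterior for lead-field f and null space V
set p̂(s|y) by Eq. (2), with ĝ in place of g

% time-series
set R̂ = (y_1 y_1' + ... + y_T y_T')/T
set w = minimiser of w'(R̂+I)w subject to w'f = 1 and w ⊥ V
set σ² = 2 w'(R̂+I)w and b² = C1·L
let clip(·) be truncation to [−bσ, bσ]
set φ̂(y) = w'y − ∫ clip(w'y − s) p̂(s|y) ds
```

Without clipping, the last line is the posterior mean.

### Computational complexity

The list $\mathcal H$ is exponentially large. Algorithm 1 therefore establishes how much data is needed, but is not a practical implementation. Even for square ICA, Auddy and Yuan (2023) give evidence that efficient recovery of the mixing matrix needs about $N^2$ samples.

## Results

### Estimation of the measurement pdf

**Theorem 2.** *For $N\ge N_0$ and $N\le T\le N^4$,*

$$c\,L^{-2}\Big(\frac NT\Big)^{\alpha}\ \le\ \mathcal R(N,T)\ \le\ C\,L^{2}\Big(\frac NT\Big)^{\alpha}.$$

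*Algorithm 1 attains the upper bound, which holds for every $N$. If $r\ge6$, the factor $L^{-2}$ can be omitted.*

Any fixed accuracy per sensor is therefore reached with $T$ proportional to $N$. To make the total divergence at most one, the necessary and sufficient number of snapshots is, up to logarithms, $N^{5/2}$ for $r\ge6$ and $N^3$ for $r=4$.

### Source posteriors and time-series

Define a *scan* to be a list of linearly independent lead-fields $f^1,\dots,f^m$. They need not belong to active sources. Put $V^k=\operatorname{span}(f^1,\dots,f^{k-1})$.

**Theorem 3.** *Let $g\in\mathcal G_N$ and $N\le T\le N^4$. Algorithm 1 satisfies*

$$E\sup_{\rm scans}\ \sum_{k=1}^m\Delta(f^k,V^k)\le CL^2N\Big(\frac NT\Big)^\alpha. \tag{4}$$

*If $r=\infty$ and $T\ge CN$, it also satisfies*

$$E\sup_{\rm scans}\ \sum_{k=1}^m\frac{\mathcal E(f^k,V^k)}{\mathcal P(f^k,V^k)}\le CL^3N\Big(\frac NT\Big)^{2/3}. \tag{5}$$

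This has two consequences.

First, every pair $(f,V)$ occurs in some scan. For $r\ge6$, therefore, $N^{5/2}$ snapshots times a power of $\log N$ give accurate posteriors at all voxels simultaneously, with any nulls or none.

Second, fix $0<\delta\le1/2$ and put $m=\lceil\delta N\rceil$. Draw $m$ voxels independently from any distribution under which their lead-fields are almost surely linearly independent. Choose $k$ uniformly from $\{1,\dots,m\}$. Then $f^k$ belongs to a random voxel, and $V^k$ consists of fewer than $\delta N$ random nulls. Dividing Eqs. (4) and (5) by $m$ gives, under their respective assumptions,

$$E\,\Delta\le\frac{CL^2}{\delta}\Big(\frac NT\Big)^\alpha,\qquad E\,\frac{\mathcal E}{\mathcal P}\le\frac{CL^3}{\delta}\Big(\frac NT\Big)^{2/3}. \tag{6}$$

The comparison is with the ideal non-Gaussian beamformer having the same nulls. The next theorem shows that both rates in Eq. (6) are optimal up to logarithms.

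**Theorem 4.** *Let $N\ge N_0$ and $N\le T\le N^4$. Fix any $V$ with $\dim V\le N/2$ and any $f\notin V$. Every distortionless posterior learnt from $T$ snapshots has*

$$\sup_{g\in\mathcal G_N}E\,\Delta(f,V)\ge cL^{-2}(N/T)^\alpha.$$

*Every distortionless filter learnt from $T$ snapshots has*

$$\sup_{g\in\mathcal G_N}E\,\frac{\mathcal E(f,V)}{\mathcal P(f,V)}\ge c\,(N/T)^{2/3}.$$

## Summary and discussion

Under the stated model, the difficulty of learning the measurement pdf is governed by the number of snapshots per sensor. The number of sources plays no part, and the sources need not be identifiable.

The exponent $2/3$ has a simple informal explanation. A skewed source of power $\ell$ contributes about $\ell^3$ nats per snapshot beyond the covariance. Its lead-field takes about $N$ nats to learn, so it remains hidden when $\ell$ is below $(N/T)^{1/3}$. The array can hold about $N/\ell$ such sources, and together they contribute $\ell^2$ per sensor.

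The results have several limits besides computational cost. For a fixed voxel without nulls, our upper and lower bounds differ by a factor of $N$ and logarithms, and we do not determine the rate. The dependence of the constants on the SNR has not been optimised. We treat posteriors and time-series, but not the fast power map that Mohseni et al. (2014) obtain from a slice of the pdf through the origin.

### Comparison to related methods

The homogeneous Gaussian kernel estimator does not attain Theorem 2 with any deterministic bandwidth $h$. Take $g=\mathcal N(0,I)$ and put $M=E\min_t|y-y_t|^2$. The bound $Ee^{\lambda(N-\chi_N^2)}\le e^{N\lambda^2}$ for $\lambda>0$ gives $M\ge2N-4\sqrt{N\log T}$. Bounding the kernel average by its largest term gives

$$E\,D(g\|\hat g)\ge\frac N2\log\frac{h^2}e+\frac M{2h^2}\ge\frac N2\log\frac MN.$$

Its risk per sensor is thus at least $\frac12\log\frac32$ whenever $T\le e^{N/64}$.

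Several ideas in our proofs have precedents. Approximation by a Gaussian plus a few summands is central to learning lattice sums (Daskalakis et al., 2016). Sampling and reweighting rank-one terms is the method of Spielman and Srivastava (2011) for matrices. Hermite expansions of a transport velocity were used for normal approximation by Bonis (2020). The telescoping over nulls resembles the conditioning argument of Montanari (2008). The main new ingredient is Lemma 1, a dimension-free comparison of two non-Gaussian sums whose third moments agree only on average.

## Appendix

Appendix A proves the comparison lemma, and Appendix B proves Theorem 1. Appendices C and D prove the two halves of Theorem 2. Appendices E and F prove Theorems 3 and 4.

We use the following standard facts.

**(F1)** If $z$ is independent of $x$ and $x'$, then $D(x+\sigma z\,\|\,x'+\sigma z)\le W_2^2(x,x')/(2\sigma^2)$. This follows by applying joint convexity of $D$ to an optimal coupling.

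**(F2)** Let $x_t$, $0\le t\le1$, have weakly continuous laws with finite second moments. If $\frac d{dt}E\varphi(x_t)=E[U_t^T\nabla\varphi(x_t)]$ for all $\varphi\in C_c^\infty$, then $W_2(x_0,x_1)\le\int_0^1\|U_t\|_{L^2}\,dt$ (Ambrosio et al., 2008, Theorem 8.3.1, with velocity $E[U_t\mid x_t]$).

**(F3)** Independent bounded random symmetric matrices satisfy $E\operatorname{tr}\exp\sum_kX_k\le\operatorname{tr}\exp\sum_k\log Ee^{X_k}$ (Tropp, 2012, Lemma 3.4).

**(F4)** Take $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^N$. With probability at least $1-2e^{-t^2}$, the singular values of the matrix with these rows lie within $C(\sqrt N+t)$ of $\sqrt n$. Here $C$ depends on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).

**(F5)** If $E|x|^2<\infty$, then $\frac d{d\gamma}I(x;\sqrt\gamma x+z)=\frac12E|x-E[x\mid\sqrt\gamma x+z]|^2$ (Guo et al., 2005).

### A. Comparison of two sums of sources

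Write $m_k(\mu)$ for the $k$th moment of a measure $\mu$.

**Lemma 1.** *Fix unit vectors $u_i$, weights $\omega_i>0$ and $\ell>0$, and put $S=\sum_i\omega_iu_iu_i^T$. Let $(\mu_i,\mu_i')$ be independent random pairs of zero-mean laws on $[-1,1]$, each pair taking finitely many values. Suppose that*

$$Em_3(\mu_i)=Em_3(\mu_i'),\qquad Em_4(\mu_i+\mu_i')\le\ell\omega_i,\qquad Em_6(\mu_i+\mu_i')\le\ell^2\omega_i.$$

*Given the pairs, form the sums of independent terms*

$$x=\sum_iu_iX_i+\mathcal N(0,\Gamma),\qquad x'=\sum_iu_iX_i'+\mathcal N(0,\Gamma'),$$

*where $X_i\sim\mu_i$, $X_i'\sim\mu_i'$, and $\Gamma,\Gamma'$ may depend on the pairs. Suppose that, for every outcome of the pairs, $\Gamma\succeq2I$, $\Gamma'\succeq2I+S$ and $\operatorname{Cov}x=\operatorname{Cov}x'$. Then, averaging over the pairs,*

$$E\,W_2^2(x,x')\le C\ell^2\operatorname{tr}S,$$

*with an absolute constant $C$.*

**Proof.** Fix the pairs. Let $X_i^t\sim(1-t)\mu_i+t\mu_i'$ be independent, and put

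$$x_t=\sum_iu_iX_i^t+\mathcal N\big(0,(1-t)\Gamma+t\Gamma'\big).$$

The Gaussian covariance is at least $2I+tS$. We may therefore write the Gaussian term as $z+z_t$ plus an independent remainder, where $z_t\sim\mathcal N(0,I+tS)$ is independent of $z$. Put $\zeta=(I+tS)^{-1}z_t$.

For $\varphi\in C_c^\infty$, differentiation gives

$$\frac d{dt}E\varphi(x_t)=\sum_iE\int\varphi\big(x_t+(a-X_i^t)u_i\big)\,(\mu_i'-\mu_i)(da)+\frac12E\operatorname{tr}\big[(\Gamma'-\Gamma)\nabla^2\varphi(x_t)\big].$$

After averaging over $z$, the $k$th derivative of $\varphi$ in any unit direction is bounded by $\sqrt{k!}\,\|\varphi\|_\infty$. The first sum thus has the absolutely convergent Taylor expansion

$$\sum_i\sum_{k\ge0}\frac1{k!}E\big[c_{ik}\,\partial_{u_i}^k\varphi(x_t)\big],\qquad c_{ik}=\int(a-X_i^t)^k\,(\mu_i'-\mu_i)(da).$$

Here $c_{i0}=c_{i1}=0$ and $c_{i2}=m_2(\mu_i')-m_2(\mu_i)$. Equality of the covariances gives $\Gamma'-\Gamma=-\sum_ic_{i2}u_iu_i^T$. The terms with $k=2$ therefore cancel the trace term.

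Let $\gamma_{ik}$ be the mean of $c_{ik}$ over both the pairs and $X_i^t$. Since $c_{i3}=m_3(\mu_i')-m_3(\mu_i)-3X_i^tc_{i2}$, we have $\gamma_{i3}=0$. Since $|a-X_i^t|\le2$, the moment assumptions give

$$|\gamma_{ik}|\le C2^k\ell\omega_i\quad(k\ge4),\qquad Ec_{ik}^2\le C4^k\ell^2\omega_i\quad(k\ge3). \tag{7}$$

Let $H_k$ be the monic Hermite polynomials. For unit vectors they satisfy $E[H_k(u^Tz)H_k(u'^Tz)]=k!\,(u^Tu')^k$. Gaussian integration by parts shows that (F2) applies with $U_t=\sum_{k\ge3}(F_k+G_k)/k!$, where

$$F_k=\sum_i(c_{ik}-\gamma_{ik})H_{k-1}(u_i^Tz)\,u_i,\qquad G_k=\sum_i\gamma_{ik}\,(u_i^T\zeta)\,H_{k-2}(u_i^Tz)\,u_i.$$

From now on, expectations include the pairs. The variables $c_{ik}-\gamma_{ik}$ are centred, independent over $i$, and independent of $z$. Hence

$$E|F_k|^2\le C(k-1)!\,4^k\ell^2\operatorname{tr}S.$$

For the other term,

$$E|G_k|^2=(k-2)!\sum_{i,j}\gamma_{ik}\gamma_{jk}\,(u_i^Tu_j)^{k-1}\,u_i^T(I+tS)^{-1}u_j.$$

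Let $A$ have columns $\sqrt{\omega_i}\,u_i$. Then $S=AA^T$, so $A^T(I+tS)^{-1}A\preceq I/t$. The matrix with entries $(u_i^Tu_j)^{k-1}$ is positive semidefinite with unit diagonal. By the Schur product theorem, entrywise multiplication by it preserves the bound $I/t$. Therefore, by Eq. (7),

$$E|G_k|^2\le\frac{(k-2)!}t\sum_i\frac{\gamma_{ik}^2}{\omega_i}\le\frac Ct\,(k-2)!\,4^k\ell^2\operatorname{tr}S.$$

As $\sum_k2^k/\sqrt{k!}<\infty$, we obtain $\|U_t\|_{L^2}\le C\ell\sqrt{\operatorname{tr}S/t}$. This is integrable on $(0,1)$. Apply (F2) for each outcome of the pairs, and then Minkowski's inequality. ∎

### B. Reduction to few sources

**Proof of Theorem 1.** Write $2y=x+z'$, where

$$x=\sum_iu_i\xi_i+\mathcal N(0,3I)+\mathcal N(0,4R_n-4I)$$

and the $u_i$ are unit vectors. The variances $\sigma_i^2=E\xi_i^2$ may be assumed positive, and they sum to at most $4\rho N$.

Call a source *weak* if $\sigma_i^2\le\varepsilon^\beta$. At most $4\rho N\varepsilon^{-\beta}$ sources are not weak. We leave these and the last Gaussian term unchanged. All sums below are over weak sources.

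*Truncation.* A weak source satisfies $E|\xi_i|^{\bar r}\le K^{\bar r}\varepsilon\sigma_i^2$. Let $X_i$ be $\xi_i1\{|\xi_i|\le1/2\}$ minus its mean, with law $\mu_i$ and variance $v_i$. Then $|X_i|\le1$, and

$$E(\xi_i-X_i)^2\le C\varepsilon\sigma_i^2,\qquad EX_i^6\le C\varepsilon\sigma_i^2.$$

The differences $\xi_i-X_i$ are independent and centred. Replacing every $\xi_i$ by $X_i$ therefore costs at most $CN\varepsilon$ in $W_2^2$.

For small $\varepsilon_0$ we have $\sigma_i^2/2\le v_i\le\sigma_i^2$. Thus $EX_i^6\le\ell^2v_i$, where $\ell=C\sqrt\varepsilon\le1/25$. Hölder's inequality then gives

$$v_i\le\ell,\qquad E|X_i|^3\le\sqrt\ell\,v_i,\qquad EX_i^4\le\ell v_i.$$

*Random selection.* Select each weak source independently with probability $\pi_i=v_i/(4\ell)$. If it is not selected, let $\mu_i'$ be the point mass at zero. If it is selected, let $\mu_i'$ be the two-point law with mean zero, variance $\ell$ and third moment $m_3(\mu_i)/\pi_i$.

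The skewness $\kappa$ of this law satisfies $|\kappa|\le4$. Its atoms are $\sqrt\ell\,(\kappa\pm\sqrt{\kappa^2+4})/2$, which have modulus at most $5\sqrt\ell\le1$. The moment assumptions of Lemma 1 now hold with $\omega_i=v_i/2$ and with $C\ell$ in place of $\ell$.

*Matching the covariance.* Put

$$S=\sum_i\omega_iu_iu_i^T,\qquad S'=\ell\sum_{i\ \rm selected}u_iu_i^T,\qquad \Lambda=(S'-S-I)_+,$$

where the subscript denotes the positive part of a symmetric matrix. Set

$$\Gamma=3I+\Lambda,\qquad \Gamma'=\Gamma+2S-S'.$$

Then $\Gamma'\succeq2I+S$, and the two covariances in Lemma 1 agree. Replacing $\sum u_iX_i+\mathcal N(0,\Gamma)$ by $\sum u_iX_i'+\mathcal N(0,\Gamma')$ therefore has expected cost at most $CN\varepsilon$ in $W_2^2$.

The passage from $\mathcal N(0,3I)$ to $\mathcal N(0,\Gamma)$ costs at most $\operatorname{tr}\Lambda$. Since $\sum_i\pi_iu_iu_i^T=S/(2\ell)$, (F3) gives

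$$E\operatorname{tr}e^{(S'-S)/\ell}\le\operatorname{tr}\exp\Big(\frac{(e-1)S}{2\ell}-\frac S\ell\Big)\le N.$$

Using $(a-1)_+\le\ell e^{(a-1)/\ell}$, we find $E\operatorname{tr}\Lambda\le N\ell e^{-1/\ell}\le N\ell^2$.

*Conclusion.* The expected number of selected sources is at most $CN\varepsilon^{-1/2}\le CN\varepsilon^{-\beta}$. By Markov's inequality, some selection makes this number and the last two costs at most four times their expectations. For that selection we obtain

$$x'=As+Bz,\qquad W_2^2(x,x')\le CN\varepsilon,\qquad \|A\|_F^2+\|B\|_F^2\le CN. \tag{8}$$

Here $s$ has at most $CN\varepsilon^{-\beta}$ independent entries, with laws in $\mathcal S$. By (F1), the pdf of $(x'+z')/2$ has the required properties. ∎

### C. Convergence analysis

**Proof of the upper bound in Theorem 2.** We first bound the size of the net of $\mathcal S$. Let $0<\delta\le1/2$ and $M=\delta^{-2/(\bar r-2)}$.

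Round $s$ towards zero onto the points $\pm((1+\delta)^j-1)$, $j\ge0$, that lie in $[-M,M]$. There are $J\le C\delta^{-1}\log(1/\delta)$ such points. The mean squared error is at most

$$\delta^2E(1+|s|)^2+E[s^21\{|s|>M\}]\le C\delta^2.$$

Next round the probabilities of the non-zero points down to multiples of $\delta^2/(JM^2)$, moving the remainder to zero. This costs at most $\delta^2$. The logarithm of the number of resulting laws is at most $C\delta^{-1}\log^2(1/\delta)$. Doubling the radius lets us take the centres inside $\mathcal S$, and we choose $\delta=c\sqrt\varepsilon$.

Together with the volume bound for Euclidean balls, this gives

$$\log|\mathcal H|\le C(NQ+N^2)L+CQ\varepsilon^{-1/2}L^2\le CN^2\varepsilon^{-\beta}L^2.$$

The last step uses $\varepsilon^{-1/2}\le C(T/N)^{1/3}\le CN$.

In Eq. (8), pad $A$ with zero columns if necessary. Replace $A/2$, $B/2$ and the source laws by their nearest net points, coupling the sources independently. All differences are centred, so the cost in $W_2^2$ is at most $CN\varepsilon$. By (F1), some $h\in\mathcal H$ has $D(g\|h)\le CN\varepsilon$.

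The product $\prod_{t=0}^Tg_t(y_{t+1})$ is the uniform mixture of the likelihoods in $\mathcal H$. It is therefore at least $|\mathcal H|^{-1}\prod_{t=0}^Th(y_{t+1})$. Convexity gives

$$E\,D(g\|\hat g)\le\frac1{T+1}\sum_{t=0}^TE\,D(g\|g_t)\le D(g\|h)+\frac{\log|\mathcal H|}{T+1}\le CN\varepsilon L^2,$$

because $N/T\le C\varepsilon^{1+\beta}$. ∎

### D. Lower bound for the measurement pdf

We prove the lower bound in Theorem 2 over the slightly larger range $N\le T\le(3N)^4$, which is needed in Appendix F. A small constant $c_0$ is chosen in each case below. Until it is fixed, $c$ and $C$ do not depend on it. The threshold $N_0$ is chosen afterwards.

Let $c_*\le1/4$ be a small absolute constant. Given $\ell\le c_*$, put $q=\lfloor c_*N/\ell\rfloor\ge N$. Let $\theta=(u_1,\dots,u_q)$ consist of independent uniform unit vectors, and put $S=\ell\sum_iu_iu_i^T$. By (F4), the event $\Omega=\{S\preceq I\}$ has probability at least $1-2e^{-N}$.

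Outside $\Omega$ we take $y\sim\mathcal N(0,4I)$. On $\Omega$, the law of $y$ is specified below. It is symmetric in the $u_i$, and the pdf of $y/\sqrt3$ lies in $\mathcal G_N$.

Let $Y=(y_1,\dots,y_T)$ be the training data. For a fresh snapshot put

$$y^\tau=y+\sqrt\tau z,\qquad J(\tau)=I(\theta;y^\tau\mid Y).$$

The Bayes risk under divergence loss is $J(0)$. By scale invariance and data processing,

$$N\mathcal R(N,T)\ge J(0)\ge J(1). \tag{9}$$

**Lemma 2.** *Consider a test based on a unit vector $u$ and $n$ snapshots of $y^1$. Suppose that it accepts with probability at least $1/2$ when $u=u_1$, and at most $\delta$ when $u$ is an independent uniform vector. Then*

$$nJ(1)\ge q\Big(\frac12\log\frac1\delta-\log2\Big)-T\,I(\theta;y).$$

**Proof.** Let $Y'$ denote the $n$ snapshots. Data processing through the test gives $I(u_1;Y')\ge\frac12\log(1/\delta)-\log2$. Independence and symmetry of the $u_i$ give $I(\theta;Y')\ge qI(u_1;Y')$. Finally, all snapshots are independent given $\theta$, so

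$$I(\theta;Y')\le I(\theta;Y)+I(\theta;Y'\mid Y)\le T\,I(\theta;y)+nJ(1).\qquad∎$$

#### Weak skewed sources

Let $\ell=c_0(N/T)^{1/3}$. Let the $s_i$ equal $-2$ with probability $1/5$ and $1/2$ with probability $4/5$. They have mean zero, variance one and third moment $-3/2$, and are admissible for every $r$. On $\Omega$ put

$$y=\sqrt\ell\sum_iu_is_i+\mathcal N(0,4I-S).$$

*Information in one snapshot.* Condition on the lines spanned by the $u_i$. These determine $S$, and the signs of the $u_i$ remain independent and uniform. Apply Lemma 1 with $\mu_i$ the law of $\pm\sqrt\ell s_i$, with $\mu_i'$ the point mass at zero, and with

$$\omega_i=\ell,\qquad \Gamma=3I-S,\qquad \Gamma'=3I.$$

Its moment assumptions hold with $4\ell$ in place of $\ell$. By (F1),

$$I(\theta;y^\tau)\le E_\theta\,D\big(y^\tau\,\|\,\mathcal N(0,(4+\tau)I)\big)\le\frac{Cq\ell^3}{1+\tau}\qquad(\tau\ge0). \tag{10}$$

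*The test.* Near zero, let $\psi(a)=\log Ee^{\mathrm ias_1}+a^2/2$. Then $|\psi(a)|\le C|a|^3$, and $\operatorname{Im}\psi(a)=a^3/4+O(a^5)$ is odd. For a unit vector $u$, put $U_j=u^Tu_j$. On $\Omega$,

$$E[e^{\mathrm iu^Ty^1}\mid\theta]=e^{-5/2}\exp\sum_j\psi(\sqrt\ell\,U_j).$$

The sum has modulus at most $C\sqrt\ell\,u^TSu\le C\sqrt\ell$. Put $\kappa=e^{-5/2}\ell^{3/2}$ and $Z_j=\ell^{-3/2}\operatorname{Im}\psi(\sqrt\ell\,U_j)$. Then

$$E[\sin(u^Ty^1)\mid\theta]=\kappa\big(1+O(\sqrt\ell)\big)\sum_jZ_j. \tag{11}$$

For fixed $u$, the $Z_j$ are independent and symmetric, with $|Z_j|\le|U_j|^3$. The even moments of $U_j$ are at most those of $\mathcal N(0,1/N)$. Hence, for $0<\lambda\le N/4$,

$$Ee^{\lambda Z_j}\le1+\tfrac12\lambda^2E\big[U_j^6e^{NU_j^2/4}\big]\le1+C\lambda^2/N^3.$$

The range of $T$ gives $q\le5N^2/c_0$. Taking $\lambda=cc_0N$ yields

$$P\Big(\Big|\sum_jZ_j\Big|>\frac1{20}\Big)\le2e^{-cc_0N}.$$

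When $u=u_1$, the same bound holds for the sum over $j\ge2$, while $Z_1=1/4+O(\ell)$. Outside these exceptional events and $\Omega^c$, the mean in Eq. (11) is therefore at least $0.18\kappa$ for $u=u_1$. It is at most $0.06\kappa$ for independent $u$.

Take $n=\lceil N/\kappa^2\rceil$, and accept when the sample mean of $\sin(u^Ty^1)$ exceeds $0.12\kappa$. By Hoeffding's inequality, Lemma 2 applies with $\delta\le Ce^{-cc_0N}$. For large $N$, Eq. (10) gives

$$nJ(1)\ge(cc_0-Cc_0^3)\,qN.$$

Fix $c_0$ small. Then

$$J(1)\ge cq\ell^3\ge cN(N/T)^{2/3}. \tag{12}$$

With Eq. (9), this proves the lower bound for $r\ge6$.

#### Sources with rare spikes

Now let $r<6$, and put

$$\nu=\frac{c_0N}{TL},\qquad M^2=320\log(1/\nu),\qquad \ell=9M^2\nu^{2/r}.$$

For small $c_0$ we have $\ell\le c_*$. Let the $b_i$ equal each of $\pm1$ with probability $\nu/2$, and zero otherwise. On $\Omega$, use the lead-fields $u_i$, the sources $Mb_i+\mathcal N(0,\ell)$ and the noise covariance $4I-S$.

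Each source has $L^r$ norm at most $(1/3+15^{1/6})\sqrt\ell<2\sqrt\ell$, and variance at least $\ell$. The total power is at most $5N$. Thus $y/\sqrt3$ is admissible, and

$$y=M\sum_ib_iu_i+\mathcal N(0,4I).$$

By (F1),

$$T\,I(\theta;y)\le Tq\nu M^2/8\le Cc_0\log(1/c_0)\,qN.$$

Consider the event $\{u^Ty^1>M/2\}$, given $\theta\in\Omega$. For $u=u_1$, symmetry shows that it has probability at least $\nu/4$.

For independent $u$, put $\eta=\alpha/8$. Then $\max_j|u^Tu_j|\le\eta$, except with probability at most $2qe^{-N\eta^2/2}$. This is at most $e^{-cN}$ for large $N$, since $q\le TL/c_0$. When the maximum is at most $\eta$, the sum $\sum_jb_ju^Tu_j$ has terms bounded by $\eta$ and variance at most $\nu/\ell\le\nu^\alpha$. The Gaussian tail bound and Bennett's inequality give

$$P(u^Ty^1>M/2\mid\theta,u)\le e^{-M^2/160}+\Big(\frac{4e\nu^\alpha}\eta\Big)^{1/(4\eta)}\le C\nu^2\le\frac\nu{32}.$$

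Take $n=\lceil N/\nu\rceil$, and accept when the event occurs at least $n\nu/8$ times. By Chernoff's bounds, Lemma 2 applies with $\delta\le Ce^{-cN}$. Fixing $c_0$ small gives

$$J(1)\ge cq\nu\ge cN\nu^\alpha/M^2\ge cN(N/T)^\alpha L^{-2}.$$

This completes the proof of Theorem 2. ∎

### E. From the pdf to the beamformer

**Proof of Theorem 3.** Let $D_V$ be the divergence between the projections of $g$ and $\hat g$ onto $V^\perp$. Since Eq. (2) is a conditional pdf, the chain rule gives

$$\Delta(f,V)=D_V-D_{V+\mathbb Rf}.$$

Along any scan, these terms telescope to at most $D(g\|\hat g)$. Appendix C now gives Eq. (4).

Let $r=\infty$. By Hoeffding's lemma, $R_y^{-1/2}y$ is sub-Gaussian with norm depending only on $K$. By (F4), for $T\ge CN$, the event

$$\tfrac12R_y\preceq\hat R\preceq\tfrac32R_y \tag{13}$$

has probability at least $1-2e^{-cT}$. On this event, since $R_y\succeq I$, we have $w^TR_yw\le\sigma^2\le5\mathcal P$ for every $(f,V)$.

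With $\xi=w^Ty$,

$$\hat\phi-\phi^*=E_g[\xi-\operatorname{clip}\xi\mid\Pi y]+\big(E_g-E_{\hat g}\big)[\operatorname{clip}\xi\mid\Pi y].$$

Apply Jensen's inequality to the first term and Pinsker's inequality to the second. On the event (13), Eq. (3) gives

$$\mathcal E\le2E(|\xi|-b\sigma)_+^2+4b^2\sigma^2\Delta\le C\mathcal P\,\big(e^{-cb^2}+b^2\Delta\big).$$

Choose $C_1$ so that $e^{-cb^2}\le N/T$. A scan has at most $N$ terms, so Eq. (4) gives the bound in Eq. (5) on this event.

For all data and all $(f,V)$ we also have

$$\mathcal E\le E\hat\phi(y)^2\le2(\rho N+b^2)\sigma^2,\qquad \sigma^2\le2\mathcal P\,\big(1+\operatorname{tr}R_y^{-1}\hat R\big).$$

The trace has second moment at most $CN^2$. By the Cauchy–Schwarz inequality, the complement of (13) contributes at most $CN^2(N+L)e^{-cT}\le C/T$ to Eq. (5). ∎

### F. Lower bounds for the beamformer

**Proof of Theorem 4.** Put $d=N-\dim V\ge N/2$. The class $\mathcal G_N$ is invariant under rotations, and both losses are invariant under rescaling $f$. We may therefore assume that $V$ is spanned by the last $N-d$ coordinate vectors and that $f-e_d\in V$. The task is then to estimate the conditional pdf, or conditional mean, of sensor $d$ given the first $d-1$ sensors.

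*Posteriors.* Take any model in $\mathcal G_d$ and any $j\le d$. Build an array of $N$ sensors by keeping its first $j-1$ coordinates in place and moving its $j$th coordinate to position $d$. Fill all other positions with independent standard Gaussian noise. Each discarded coordinate had variance at least one, so the new model lies in $\mathcal G_N$.

Applied to this array, the beamformer estimates the conditional pdf of coordinate $j$ given its predecessors. The added noise acts as auxiliary randomisation. The product of these estimates over $j$ is an estimated pdf on $\mathbb R^d$.

By the chain rule, its risk is at most $d$ times the worst-case risk of the beamformer. Randomisation does not reduce minimax risk under a convex loss. The worst-case risk of the beamformer is therefore at least $\mathcal R(d,T)$, and Appendix D applies.

*Time-series.* Use the skewed family of Appendix D in dimension $d-1\ge N/3$. Conditional independence gives $J(\tau)\le I(\theta;y^\tau)$. By Eqs. (10) and (12), there is a constant $\tau_1$ with $J(1)-J(\tau_1)\ge cq\ell^3$.

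Moreover, $J(\tau)=I(y;y^\tau\mid Y)-I(y;y^\tau\mid\theta)$. Applying (F5) to both terms and using orthogonality gives

$$J(1)-J(\tau_1)=\int_1^{\tau_1}\frac1{2\tau}\,E\big|E[z\mid y^\tau,\theta]-E[z\mid y^\tau,Y]\big|^2\,d\tau.$$

Hence some $\tau\in[1,\tau_1]$ and some coordinate $j$ satisfy

$$E\big(E[z_j\mid y^\tau,\theta]-E[z_j\mid y^\tau,Y]\big)^2\ge c\ell^2. \tag{14}$$

Let the first $d-1$ sensors record $\lambda y^\tau$, where $\lambda^2=3/(2(3+\tau))$. Let sensor $d$ record $\xi=z_j/4+\mathcal N(0,23/16)$. Let the remaining sensors record independent standard noise.

On the first $d$ sensors, the two diagonal blocks of the noise covariance are at least $\frac32I$. The off-diagonal block has norm $\lambda\sqrt\tau/4<1/2$. Every sensor has variance at most two. The array therefore lies in $\mathcal G_N$, and $\mathcal P\le3/2$.

The ideal filter is $\xi-E[z_j\mid y^\tau,\theta]/4$. Training data for this array can be generated from $Y$ and independent noise. A learnt distortionless filter thus subtracts from $\xi$ a function of $y^\tau$, $Y$ and that noise. In mean square, the best such function is $E[z_j\mid y^\tau,Y]/4$.

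By Eqs. (3) and (14), the excess power averaged over $\theta$ is at least $c\ell^2\ge c(N/T)^{2/3}$. ∎
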